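# Globally Optimal Supervised Dictionary Learning by Spectral Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised dictionary learning (SDL) and supervised PCA look for an $r$-dimensional representation that both reconstructs the data and predicts a response. In the absence of constraints, the known guarantees of convergence to a global optimum of SDL require the data matrix to have rank at most $r$. We study filter-based SDL on arbitrary data. First, we show that an optimal least-squares dictionary lifts to an invariant subspace of a bordered matrix pencil with few unknown entries. For a fixed number of responses and auxiliary covariates, this yields an $\varepsilon$-global optimum in time polynomial in the input size and $\log(1/\varepsilon)$. The guarantee holds at every rank, tuning parameter and condition number, and along the whole Pareto front. It answers a question of Lee, Lyu and Yao. Second, for one response we give an explicit min-max formula for the optimum. Third, we show that multinomial logistic SDL is learnable in polynomial time from Gaussian features with arbitrary labels. Finally, the problem becomes NP-hard with many responses, with many auxiliary covariates, or with logistic loss on arbitrary features. The last case is hard even at rank one and condition number close to one.

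## 1. Introduction

Principal component analysis (PCA) is a nonconvex problem, yet one eigendecomposition solves it for every data matrix and every rank. Its components need not be useful for prediction. *Supervised dictionary learning* (SDL) [11] and *supervised PCA* [15] address this by adding a prediction loss to the reconstruction error. In their filter-based form, the predictor sees only the projection of the input onto the learned dictionary. These models are usually trained by local methods, which can stop at spurious local minima.

Lee, Lyu and Yao [7, 8] lifted SDL to the minimization of a convex function under a rank constraint. They proved that low-rank projected gradient descent converges exponentially to a global optimum under two conditions. The lifted function must have condition number $L/\mu<3$, and it must have a stationary point of rank at most $r$. Without further constraints, the second condition forces the data matrix to have rank at most $r$. On other data their bounds locate the iterates only up to a nonvanishing error. In the concluding remarks of [7], they ask for a lifting of supervised PCA that gives a strong global convergence guarantee.

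We construct such a lifting and use it to determine when filter-based SDL can be solved globally.

### 1.1. Contribution

Let $\kappa$ be the number of responses and $q$ the number of auxiliary covariates.

1. (*Spectral lifting.*) An optimal least-squares dictionary and its regression coefficients can be read off an invariant projection of a bordered pencil. Apart from $O(\kappa)$ exceptions, a threshold on the eigenvalues determines this projection (Theorem 4.1).

2. (*Global optimization on arbitrary data.*) For fixed $\kappa$ and $q$, least-squares SDL and supervised PCA are solvable in polynomial time, with an exponent independent of $r$ (Theorems 4.2 and 4.3). For one response, an eigendecomposition and scalar root finding suffice (Theorem 4.4).

3. (*Logistic SDL.*) For Gaussian features with any covariance and any labels, a polynomial-time estimator approaches the globally optimal SDL risk. Its sample size is linear in the dimension (Theorem 4.5).

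4. (*Hardness.*) Removing the bound on $\kappa$, the bound on $q$, or the distributional assumption in the logistic case makes global optimization NP-hard (Theorem 4.6).

### 1.2. Related works

Besides [7, 8], the closest works are the local landscape analysis in [9] and the manifold algorithms in [15]. At rank one, least-squares supervised PCA maximizes a sum of two Rayleigh quotients. That problem was studied by Zhang [20] and solved globally through one-dimensional reformulations by Wang, Wang and Xia [19]. Algorithms for few quadratic forms [3] have an exponent that grows with the number of forms, which here is of order $r^2$.

Quadratic optimization on the Grassmannian is NP-hard [6], but is tractable when a linear term with a spectral gap dominates [17]. Hidden convexity is also known for fair PCA [16]. We know of no earlier global algorithm for supervised PCA on general data whose running time is polynomial in $r$.

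Several ingredients are classical. When the metric $J$ below is positive definite, our lifted projection is a form of Halmos's dilation [4]. The lower bound in Theorem 4.4 is an instance of trace minimization for definite pencils [5]. We use Newman's rational approximation [14], and one reduction uses the Motzkin–Straus theorem [13], as in [6].

### 1.3. Notations

We write $[A;B]$ for vertical stacking, $\|\cdot\|$ for the operator or Euclidean norm, and $\mathbf 1$ for the all-ones vector. The positive part of a number or symmetric matrix $C$ is $C_+$.

Inputs are rational, and running times count bit operations. The total input length is $\mathsf s$. It includes the accuracy $\varepsilon\in(0,1]$ written in binary, so it grows like $\log(1/\varepsilon)$. A positive number is *tame* if it lies between a priori bounds $2^{\pm\mathrm{poly}(\mathsf s)}$. The nonzero singular values of a rational matrix of polynomial length are tame.

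## 2. Problem formulation and background

### 2.1. Filter-based SDL and supervised PCA

We are given data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, auxiliary covariates $X'\in\mathbb R^{q\times n}$ and responses $Y\in\mathbb R^{\kappa\times n}$. Fix $1\le r<p$ and $\xi,\nu\ge0$. Unconstrained filter-based SDL [7] minimizes

$$\sum_{i=1}^n\ell\big(y_i,\beta^TW^Tx_i+\Gamma^Tx_i'\big)+\xi\|X-WH\|_F^2+\nu\big(\|W\beta\|_F^2+\|\Gamma\|_F^2\big)$$

over $W\in\mathbb R^{p\times r}$, $H$, $\beta$ and $\Gamma$. We consider the squared loss $\ell(y,a)=\|y-a\|^2$ and the logistic loss $\ell(y,a)=\log(1+\sum_je^{a_j})-y^Ta$. In the logistic case, $y\in\{0,e_1,\dots,e_\kappa\}$.

Put $A=W\beta$, $\Theta=[A;\Gamma]$ and $\phi_i=[x_i;x_i']$. Eliminating $H$ leaves

$$\mathcal L(P,\Theta)=\sum_{i=1}^n\ell(y_i,\Theta^T\phi_i)+\xi\|(I-P)X\|_F^2+\nu\|\Theta\|_F^2, \tag{1}$$

to be minimized over

$$\mathcal F=\{(P,\Theta):\ P\text{ is an orthogonal projection of rank }r,\ PA=A\}.$$

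The case $q=\nu=0$ is exactly the supervised PCA of [15].

Spurious minima occur already for the squared loss with $X=\mathrm{diag}(1,2)$, $Y=(1,0)$, $q=\nu=0$ and $r=\xi=1$. The best loss along a unit vector $u$ is $2+3w-w/(4-3w)$, where $w=u_1^2$. Thus $w=1$ is a strict local minimum of value $4$, while the optimum is $2$.

### 2.2. Moment profiles

Let $\Sigma\succeq0$ be a $(p+q)\times(p+q)$ matrix with top blocks $S\in\mathbb R^{p\times p}$ and $\Sigma_{12}\in\mathbb R^{p\times q}$. Let $Z\in\mathbb R^{(p+q)\times\kappa}$ have top block $Z_1\in\mathbb R^{p\times\kappa}$. The *profile* of $(P,\Theta)$ is

$$\mathfrak m(P,\Theta)=(E,R,C,U):=\big(\operatorname{tr}S(I-P),\ \|\Theta\|_F^2,\ \Theta^T\Sigma\Theta,\ Z^T\Theta\big).$$

We write $(E,R,C,U)\le_\varepsilon(E',R',C',U')$ if

$$E\le E'+\varepsilon,\qquad R\le R'+\varepsilon,\qquad C\preceq C'+\varepsilon I,\qquad \|U-U'\|_F\le\varepsilon.$$

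For $\Sigma=\sum_i\phi_i\phi_i^T$ and $Z=\sum_i\phi_iy_i^T$, the least-squares objective is

$$\mathcal L=\|Y\|_F^2+\operatorname{tr}C-2\operatorname{tr}U+\xi E+\nu R. \tag{2}$$

### 2.3. A preliminary connection with matrix pencils

Take the squared loss with $q=\nu=0$ and $\xi=1$. Let $W_\perp$ be an orthonormal basis of $\ker P$, and set

$$Q=\begin{bmatrix}W_\perp&-A\\0&I_\kappa\end{bmatrix},\qquad J=\begin{bmatrix}I_p&0\\0&I_\kappa-A^TA\end{bmatrix}. \tag{3}$$

Then $\mathcal L=\|Q^T[X;Y]\|_F^2$ and $Q^TJQ=I$. So supervised PCA resembles PCA of the stacked data in the metric $J$. This metric is unknown and may be singular or indefinite, but it depends only on a $\kappa\times\kappa$ matrix. The restriction on the last rows of $Q$ contributes one more $\kappa\times\kappa$ unknown, as a Lagrange multiplier.

## 3. Algorithms

### 3.1. The general algorithm

For an integer $k\ge1$, let

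$$\chi(x)=\prod_{j=0}^k(x+2^{-j})^{2k},\qquad f(x)=\frac{\chi(x)}{\chi(x)+\chi(-x)}.$$

The function $f$ has no real poles. For $x\in[2^{-k},1]$, every ratio $|2^{-j}-x|/(2^{-j}+x)$ is at most $1$, and one of them is at most $1/3$. Hence

$$0\le 1-f(x)=f(-x)\le9^{-k}\qquad(2^{-k}\le x\le1). \tag{4}$$

Let $\theta$ consist of the following variables:

- matrices $\Lambda\in\mathbb R^{(\kappa+q)\times\kappa}$, $F\in\mathbb R^{\kappa\times\kappa}$ and $\Gamma\in\mathbb R^{q\times\kappa}$;
- symmetric $\kappa\times\kappa$ matrices $G,T$, and a scalar $\gamma$;
- scalars $c_j,w_j,s_j$ and vectors $u_j\in\mathbb R^\kappa$, for $1\le j\le5\kappa+1$.

There are $O(\kappa(\kappa+q))$ real variables in total, whatever $p$ and $r$ are. Given $0<\lambda\le\lambda_{\min}(S)$, put $B=[Z_1,\Sigma_{12}]\Lambda$ and

$$M=\begin{bmatrix}S&B\\B^T&G\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&I-T\end{bmatrix},\qquad N=M^{-1}J. \tag{5}$$

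Define

$$\hat v_j=\big[(I-w_jS)^{-1}(w_jBu_j+s_j\mathbf 1);\ u_j\big],\qquad \hat\Pi=f\big(\lambda(\gamma I-N)\big)+\sum_jc_j\hat v_j\hat v_j^TM. \tag{6}$$

Partition $\hat\Pi$ like $M$. Let $\hat P(\theta)$ be the symmetric part of $\hat\Pi_{11}+\hat\Pi_{21}^T\hat\Pi_{21}$. Let $\hat A=\hat\Pi_{21}^TF$ and $\hat\Theta(\theta)=[\hat A;\Gamma]$. These are rational functions of $\theta$, defined wherever the inverted matrices are nonsingular.

**Algorithm 1 (Spectral lifting).** The input is $\Sigma,Z,r,\varepsilon$ and a bounded polytope $\mathcal D$ of target profiles. The parameters $t,\lambda,\tau,k$ are chosen in Appendix B.

1. Replace $S$ by $S+t\,\mathrm{diag}(1,\dots,p)$.
2. Decide whether there are $\theta$ and $d\in\mathcal D$ such that
$$\|\hat P^2-\hat P\|_F\le\tau,\quad|\operatorname{tr}\hat P-r|\le\tau,\quad\|\hat P\hat A-\hat A\|_F\le\tau,\quad\mathfrak m(\hat P,\hat\Theta)\le_{3\varepsilon/4}d. \tag{7}$$
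3. If so, round $(\hat P,\hat\Theta)$ to a rational point of $\mathcal F$. Otherwise report *infeasible*.

### 3.2. A direct algorithm for one response

Take the squared loss with $\kappa=1$, $q=0$ and $\xi>0$. After rescaling $Y$ we may assume $\xi=1$. Suppose that $S=XX^T$ has eigenvalues $0<\lambda_1<\dots<\lambda_p$, and that $b=XY^T$ has nonzero coordinates $b_i$ in its eigenbasis. For $t>0$ and $g\in\mathbb R$, define

$$\varphi(z)=g-(1-t)z-\sum_{i=1}^p\frac{b_i^2}{\lambda_i-z}.$$

Call $g$ *admissible* if $\varphi$ is positive somewhere below $\lambda_1$. In that case, let $z_0$ be the largest root below $\lambda_1$, and let $z_j$ be the root in $(\lambda_j,\lambda_{j+1})$. Put $\omega_j=-1/\varphi'(z_j)$.

**Algorithm 2 (One response).** Let $t$ range over a geometric grid of ratio $(1+\sqrt\varepsilon)^2$ covering $\big[\varepsilon\|Y\|^2/(\lambda_p+\nu),\ \|Y\|^2/(\lambda_1+\nu)\big]$.

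1. For each $t$, solve $\sum_{j=0}^{p-r}\omega_j=1$ for an admissible $g$.
2. Set $a=\sum_{j=0}^{p-r}\omega_j(S-z_jI)^{-1}b$. Let $P$ project onto the span of $a$ and the top $r-1$ eigenvectors of the compression of $S$ to $a^\perp$.
3. Return the best among these pairs and the PCA projection with $a=0$.

## 4. Statement of Results

### 4.1. The lifting theorem

Let $P$ be an orthogonal projection of rank $r$ with $PA=A$. Given $B\in\mathbb R^{p\times\kappa}$ and a symmetric $\kappa\times\kappa$ matrix $\Omega$, consider the equations

$$P\rho=0,\qquad(I-P)SP=\rho A^T,\qquad\text{where }\rho=SA+A\Omega-B. \tag{8}$$

For $B=XY^T$ and $\Omega=\nu I$, these are the first-order conditions of least-squares SDL with $q=0$ and $\xi=1$.

**Theorem 4.1** (Spectral lifting). *Suppose that $S\succeq\lambda I\succ0$, that $\Omega\succ0$, and that (8) holds. In (5), take*

$$T=A^TA,\qquad G=A^TB+B^TA-A^TSA-\Omega,$$

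*and define*

$$\Pi=\begin{bmatrix}P-AA^T&A(I-T)\\A^T&T\end{bmatrix}.$$

**(i)** *The matrix $M$ is invertible. There is an $M$-orthogonal basis $(v_j)$ with $Nv_j=w_jv_j$ and $\Pi v_j=\pi_jv_j$, where $w_j\in\mathbb R$ and $\pi_j\in\{0,1\}$. The projections $\Pi_j=v_jv_j^TM/(v_j^TMv_j)$ satisfy*

$$\|\Pi_j\|\le(1+\|A\|)^4\sqrt{(\|S\|+\|A\|^2\|\Omega\|)/\lambda}.$$

**(ii)** *Suppose also that the eigenvalues of $S$ are simple and more than $\delta>0$ apart, and that $P$ minimizes $\operatorname{tr}S(I-P)$ among rank-$r$ orthogonal projections fixing $A$. Then there is $c\in[\lambda,\|S\|]$ such that all but at most $5\kappa+1$ indices satisfy*

$$\Big(\pi_j=1,\ \ 0\le w_j\le\tfrac1{c+\delta}\Big)\quad\text{or}\quad\Big(\pi_j=0,\ \ \tfrac1c\le w_j\le\tfrac1\lambda\Big).$$

A pencil has exponentially many invariant subspaces. Part (ii) is what lets us avoid searching through them.

### 4.2. Global optimization in polynomial time

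**Theorem 4.2** (Attainable profiles). *Algorithm 1 runs in time $\mathsf s^{O(\kappa(\kappa+q))}$. If it reports infeasible, then no $(P,\Theta)\in\mathcal F$ and $d\in\mathcal D$ satisfy $\mathfrak m(P,\Theta)\le_0d$. Otherwise it returns $(P,\Theta)\in\mathcal F$ with $\mathfrak m(P,\Theta)\le_\varepsilon d$ for some $d\in\mathcal D$.*

Our main result follows from this.

**Theorem 4.3** (Least-squares SDL and supervised PCA). *Take the squared loss, arbitrary data $X,X',Y$, any $1\le r<p$, and any $\xi,\nu\ge0$. Let $e$ be at least the rank-$r$ PCA error of $X$. In deterministic time $\mathsf s^{O(\kappa(\kappa+q))}$ one can find $(P,\Theta)\in\mathcal F$ with $E(P)\le e+\varepsilon$ and*

$$\mathcal L(P,\Theta)\le\inf\{\mathcal L(P',\Theta'):(P',\Theta')\in\mathcal F,\ E(P')\le e\}+\varepsilon.$$

With $e=\|X\|_F^2$, this solves (1) globally. With $\xi=0$, it computes any point of the Pareto front between prediction and reconstruction, including points that minimize no weighted sum.

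### 4.3. A min-max formula for one response

**Theorem 4.4.** *In the setting of Section 3.2, for every $t>0$,*

$$\min_{(P,a)\in\mathcal F,\ \|a\|^2=t}\mathcal L(P,a)=\|Y\|^2+\nu t+\max_{g\text{ admissible}}\Big(\sum_{j=0}^{p-r}z_j-g\Big). \tag{9}$$

*The equation in Step 1 of Algorithm 2 has a solution. Every solution attains the maximum, and Step 2 then attains the minimum. With exact scalar roots, Algorithm 2 returns a point within $\varepsilon\|Y\|^2$ of the global optimum, using $O\big(\varepsilon^{-1/2}\log\frac{2(\lambda_p+\nu)}{\varepsilon(\lambda_1+\nu)}\big)$ values of $t$.*

Thus, at every rank, there is no duality gap once the norm of the regression vector is fixed.

### 4.4. Statistical guarantee for logistic SDL

For a random pair $(\phi,y)$ with $\phi=[x;x']$, define the logistic SDL risk

$$\mathcal R(P,\Theta)=\mathbb E\,\ell(y,\Theta^T\phi)+\xi\,\mathbb E\|(I-P)x\|^2+\nu\|\Theta\|_F^2.$$

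**Theorem 4.5** (Agnostic learning). *Let $\phi\sim N(0,\Sigma)$ with unknown $\Sigma\succ0$, and let $y$ have an arbitrary conditional law. Let $\xi,\nu\ge0$, $V\ge1$ and $\varepsilon,\zeta\in(0,1/2]$. Given $n\ge c_0\varepsilon^{-2}(\kappa(p+q)+\log(1/\zeta))$ independent samples, one can compute $(P,\Theta)\in\mathcal F$ such that, with probability at least $1-\zeta$,*

$$\mathcal R(P,\Theta)\le(1+4\varepsilon)\inf\big\{\mathcal R(P',\Theta'):(P',\Theta')\in\mathcal F,\ \mathbb E\|\Theta'^T\phi\|^2\le V\big\}+c_0\varepsilon V.$$

*Here $c_0$ is an absolute constant. After the sample moments are formed, the time is $(\mathsf sV/\varepsilon)^{O(\kappa(\kappa+q))}$, where $\mathsf s$ is the length of the rounded moments and the parameters.*

The bound $V$ is a mean-square version of the bounded activation assumption in [7].

### 4.5. Hardness

**Theorem 4.6.** *Approximating the optimal value of (1) within additive error $\varepsilon$ is NP-hard in each of the following cases.*

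**(i)** *Squared loss, $q=\nu=0$, $\xi=1$, and $\kappa$ part of the input, with $\varepsilon$ inverse polynomial.*

**(ii)** *Squared loss, $\kappa=1$, $\nu=0$, and $q$ part of the input, with $\varepsilon$ given in binary.*

**(iii)** *Logistic loss, $\kappa=r=1$ and $q=0$, with $\varepsilon$ inverse polynomial. This holds for $\nu=0$. For every fixed $\eta>0$, it also holds on instances whose lifted objective in [7] has $L/\mu\le1+\eta$.*

Part (iii) is consistent with [7, 8], because these instances have no low-rank stationary point. It shows that good conditioning alone does not make logistic SDL tractable.

## 5. Concluding Remarks

For the squared loss, neither the rank nor the conditioning obstructs global optimization. The difficulty lies in the numbers of responses and auxiliary covariates.

Algorithm 1 establishes polynomial complexity, but its exponent is large. Algorithm 2 is the one suited to implementation, and we have not tested it numerically. A similarly direct method for $\kappa>1$ remains open. Our results do not cover nonnegativity constraints or feature-based SDL.

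## Appendix A. Proof of Theorem 4.1

**(i)** Let $K=K_1K_2$, where $K_1=\begin{bmatrix}I&-A\\0&I\end{bmatrix}$ and $K_2=\begin{bmatrix}I&0\\A^T&I\end{bmatrix}$. By the definitions of $G$ and $\rho$,

$$K_1^TMK_1=\begin{bmatrix}S&A\Omega-\rho\\(A\Omega-\rho)^T&-\Omega\end{bmatrix},\qquad K_1^TJK_1=\begin{bmatrix}I&-A\\-A^T&I\end{bmatrix}.$$

Therefore

$$K^TMK=\begin{bmatrix}S+A\Omega A^T-\rho A^T-A\rho^T&-\rho\\-\rho^T&-\Omega\end{bmatrix},\qquad K^TJK=\begin{bmatrix}I-AA^T&0\\0&I\end{bmatrix}.$$

Let $\mathcal W=\operatorname{range}P$, and let $S_\perp$ be the compression of $S$ to $\mathcal W^\perp$. By (8), both matrices are block diagonal for the decomposition $\mathcal W\oplus(\mathcal W^\perp\oplus\mathbb R^\kappa)$. Their blocks are

$$M_1=P(S+A\Omega A^T)|_{\mathcal W},\quad J_1=(I-AA^T)|_{\mathcal W},\qquad M_2=\begin{bmatrix}S_\perp&-\rho\\-\rho^T&-\Omega\end{bmatrix},\quad J_2=I.$$

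We have $M_1\succeq\lambda I$. The Schur complement $-\Omega-\rho^TS_\perp^{-1}\rho$ is negative definite, so $M_2$ is invertible. Hence $M$ is invertible and

$$K^{-1}NK=M_1^{-1}J_1\oplus M_2^{-1}.$$

Since $K^{-1}=\begin{bmatrix}I&A\\-A^T&I-T\end{bmatrix}$, direct multiplication gives $\Pi=K\,\mathrm{diag}(P,0)K^{-1}$.

Take the vectors $KM_1^{-1/2}o$, where $o$ runs through an orthonormal eigenbasis of $M_1^{-1/2}J_1M_1^{-1/2}$. These have $\pi_j=1$. Add the vectors $Ko$, where $o$ runs through an orthonormal eigenbasis of $M_2$. These have $\pi_j=0$. Together they form an $M$-orthogonal eigenbasis of $N$.

The corresponding projections are $KM_1^{-1/2}oo^TM_1^{1/2}K^{-1}$ and $Koo^TK^{-1}$. The norm bound follows from $\|K^{\pm1}\|\le(1+\|A\|)^2$.

**(ii)** Let $c=\lambda_{\max}(S_\perp)$. By Cauchy interlacing, all but at most $2\kappa$ eigenvalues of $M_2$ lie in $[\lambda,c]$. This handles the indices with $\pi_j=0$.

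Let $\mathcal V=\mathcal W\cap\ker A^T$, which has codimension at most $\kappa$ in $\mathcal W$. Every unit vector $v\in\mathcal V$ satisfies $v^TSv\ge c$. Otherwise, with $u$ a top unit eigenvector of $S_\perp$, the projection $P-vv^T+uu^T$ would fix $A$ and have smaller reconstruction error.

Let $S_{\mathcal V}$ be the compression of $S$ to $\mathcal V$, and let $\mathcal V_0$ be its spectral subspace for $[c,c+\delta]$. We claim that $\dim\mathcal V_0\le\kappa+1$.

For $v\in\mathcal V_0$, equation (8) gives $(I-P)Sv=0$. If also $A^TSv=0$, then $Sv=S_{\mathcal V}v$, and so

$$\|(S-(c+\delta/2)I)v\|\le(\delta/2)\|v\|.$$

This inequality fails for every nonzero vector orthogonal to the eigenvectors of $S$ with eigenvalue in $[c,c+\delta]$. There is at most one such eigenvalue, and it is simple. Thus $\mathcal V_0\cap\ker(A^TS)$ has dimension at most one, which proves the claim.

The orthogonal complement of $\mathcal V_0$ in $\mathcal V$ therefore has codimension at most $2\kappa+1$ in $\mathcal W$. On it, $v^TJ_1v/v^TM_1v\le1/(c+\delta)$. By the min-max principle, at most $2\kappa+1$ eigenvalues of $M_1^{-1}J_1$ exceed $1/(c+\delta)$. At most $\kappa$ are negative, because $J_1$ has at most $\kappa$ negative eigenvalues. The total number of exceptions is at most $2\kappa+(2\kappa+1)+\kappa$. ∎

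## Appendix B. Proof of Theorems 4.2 and 4.3

We use the following result [1, Theorem 13.22]. Consider sign conditions on $m$ polynomials in $v$ variables, of degree at most $D\ge2$, with $b$-bit integer coefficients. In time $(mD)^{O(v)}\mathrm{poly}(b)$, one can decide whether they have a real solution and, if so, produce one as a real univariate representation. Rational functions of this solution can then be evaluated in time polynomial in their size, the size of the representation and the number of digits required.

### Proof of Theorem 4.2

Put $\varepsilon_1=\varepsilon/4$. All coordinates on $\mathcal D$ are bounded by a tame number $\bar R\ge1$.

**Step 1: perturbation.** Let $S_t=S+t\,\mathrm{diag}(1,\dots,p)$. The determinant of $[\mathbf 1,S_t\mathbf 1,\dots,S_t^{p-1}\mathbf 1]$ is a polynomial in $t$ of degree $p(p-1)/2$. Its leading coefficient is a nonzero Vandermonde determinant. It is therefore nonzero at one of the values $t=j\varepsilon_1/(p^4\bar R)$, $1\le j\le p^2$. Choose such a value.

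Then $S_t\succeq\lambda I$ with $\lambda=t$. Its eigenvalues are simple, and none of its eigenvectors is orthogonal to $\mathbf 1$. Distinct roots of a squarefree integer polynomial of degree $p$ with $b$-bit coefficients are at least $2^{-O(p(b+\log p))}$ apart [10]. This gives a tame $\delta$ as in Theorem 4.1(ii).

On $\mathcal F$, the perturbation can only increase $E$ and $C$. When $R\le\bar R$, it increases them by at most $\varepsilon_1$ and $\varepsilon_1I$. From now on, $S$, $\Sigma$ and $\mathfrak m$ refer to the perturbed data.

**Step 2: domination by a solution of (8).** Suppose that $(P_0,\Theta_0)\in\mathcal F$ meets a target $d\in\mathcal D$ for the original data. Its new profile satisfies $(E_0,R_0,C_0,U_0)\le_{\varepsilon_1}d$. Choose a tame $\eta\le1$ with $\eta(E_0+R_0+\operatorname{tr}C_0)\le\varepsilon_1^2$, and consider

$$\Psi=(E-E_0)_+^2+(R-R_0)_+^2+\|(C-C_0)_+\|_F^2+\|U-U_0\|_F^2+\eta(E+R+\operatorname{tr}C).$$

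This function is continuously differentiable, since $\|C_+\|_F^2$ is the squared distance to a convex cone and has gradient $2C_+$. It is coercive on the closed set $\mathcal F$, so it has a minimizer $(P,\Theta)$ there. All its terms are nonnegative, and $\Psi(P,\Theta)\le\Psi(P_0,\Theta_0)\le\varepsilon_1^2$. Hence

$$\mathfrak m(P,\Theta)\le_{2\varepsilon_1}d. \tag{10}$$

At the minimizer, the partial derivatives of $\Psi$ in $E$, $R$ and $C$ are

$$\alpha=\eta+2(E-E_0)_+,\qquad\beta=\eta+2(R-R_0)_+,\qquad H=\eta I+2(C-C_0)_+.$$

The numbers $\alpha,\beta$ and the eigenvalues of $H$ all lie in $[\eta,3]$. The gradient of $\Psi$ in $A$ is $2\rho_0$, where

$$\rho_0=SAH+\beta A+\Sigma_{12}\Gamma H+Z_1(U-U_0).$$

Varying $A$ within the range of $P$ gives $P\rho_0=0$. Next take $\Xi=(I-P)\Xi P$, and rotate both $P$ and $A$ by $\exp(h(\Xi-\Xi^T))$. At $h=0$, the derivatives of $P$ and $A$ are $\Xi+\Xi^T$ and $\Xi A$. The derivative of $\Psi$ is thus $2\langle\rho_0A^T-\alpha S,\Xi\rangle$. It vanishes for all such $\Xi$, so

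$$\alpha(I-P)SP=\rho_0A^T.$$

Now set

$$\tilde A=\alpha^{-1/2}AH^{1/2},\qquad\Omega=\beta H^{-1},\qquad B=-\alpha^{-1/2}\big(\Sigma_{12}\Gamma H+Z_1(U-U_0)\big)H^{-1/2}.$$

Then $S\tilde A+\tilde A\Omega-B=\alpha^{-1/2}\rho_0H^{-1/2}$, so $(P,\tilde A)$ satisfies (8). Since $\Psi$ is strictly increasing in $E$, the projection $P$ minimizes $E$ among those fixing $\tilde A$. Both parts of Theorem 4.1 therefore apply to $(P,\tilde A)$. Moreover, $B=[Z_1,\Sigma_{12}]\Lambda$ for some $\Lambda$, and $\|\tilde A\|$ and $\|\Omega\|$ have tame upper bounds.

**Step 3: approximation by the rational family.** Take $\Lambda$ and $\Gamma$ from Step 2, take $G,T$ from Theorem 4.1, and put $F=\alpha^{1/2}H^{-1/2}$. Let $\gamma$ be the midpoint of $[1/(c+\delta),1/c]$. We have

$$\Pi-f\big(\lambda(\gamma I-N)\big)=\sum_j\big(\pi_j-f(\lambda(\gamma-w_j))\big)\Pi_j. \tag{11}$$

For a nonexceptional index,

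$$\frac{\lambda\delta}{2c(c+\delta)}\le|\lambda(\gamma-w_j)|\le1,$$

and $\gamma-w_j$ is positive exactly when $\pi_j=1$. The left side is tame. Once $2^{-k}$ is below it, (4) and Theorem 4.1(i) bound the total contribution of these indices by $9^{-k}2^{\mathrm{poly}(\mathsf s)}$.

Each of the at most $5\kappa+1$ remaining terms of (11) is a multiple of $vv^TM$, where $v=[x;u]$ satisfies $Jv=wMv$. The top block of this equation reads

$$(I-wS)x=wBu.$$

If $I-wS$ is invertible, then $v$ has the form in (6) with $s=0$.

Otherwise $w=1/\lambda_i$ for a simple eigenvalue $\lambda_i$ of $S$ with unit eigenvector $o$, and $o^TBu=0$. Let $w'\to w$ with $w'\ne w$, and put $s=(1-w'\lambda_i)\,o^Tx/o^T\mathbf 1$. Comparing components in the eigenbasis of $S$ gives

$$(I-w'S)^{-1}(w'Bu+s\mathbf 1)\to x.$$

So the sum in (6) approximates the exceptional terms arbitrarily well.

Finally, $P=\Pi_{11}+\Pi_{21}^T\Pi_{21}$ and $A=\Pi_{21}^TF$. Thus, for any tame tolerance, a suitable $k=\mathrm{poly}(\mathsf s)$ ensures that some $(\hat P(\theta),\hat\Theta(\theta))$ lies within that tolerance of $(P,\Theta)$. The expressions in (7) have tame Lipschitz constants in $(\hat P,\hat\Theta)$ near this point. By (10), for any tame $\tau$ we can therefore choose $k=\mathrm{poly}(\mathsf s)$ in advance so that (7) is solvable. This proves the assertion about infeasibility.

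**Step 4: rounding.** Conversely, take any solution of (7), with $\tau<1/(10p)$. Each eigenvalue $\mu$ of $\hat P$ is within $2|\mu(1-\mu)|$ of $\{0,1\}$. Rounding the eigenvalues gives an orthogonal projection $P'$ with $\|P'-\hat P\|_F\le2\tau$. The trace condition forces $\operatorname{rank}P'=r$.

The relevant spectral gap of $\hat P$ is at least $1/2$. We can thus compute, within the stated time, a rational matrix $W$ within $\tau$ of an orthonormal basis of $\operatorname{range}P'$. Put $P''=W(W^TW)^{-1}W^T$, and take rational $A',\Gamma'$ within $\tau$ of $\hat A,\Gamma$. Return $(P'',[P''A';\Gamma'])$, which lies in $\mathcal F$.

Since $\|\hat\Theta\|_F^2\le\bar R+1$, these changes move the profile by at most $2^{\mathrm{poly}(\mathsf s)}\tau$. Fix a tame $\tau$ for which this is at most $\varepsilon_1$, and then choose $k$ by Step 3. The output satisfies $\mathfrak m\le_\varepsilon d$ for the perturbed data, and hence for the original data.

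**Step 5: running time.** Write the matrix inequality in (7) as $C_d+\frac{3\varepsilon}4I-\hat C=OO^T$, with a new $\kappa\times\kappa$ variable $O$. The system then has $v=O(\kappa(\kappa+q))$ variables.

By Cramer's rule, the entries of $\hat P$ and $\hat\Theta$ are quotients of integer polynomials whose degrees and coefficient lengths are $\mathrm{poly}(\mathsf s)$. These polynomials have $\mathsf s^{O(v)}$ monomials and can be expanded by interpolation in time $\mathsf s^{O(v)}$. Square the norm constraints, require the denominators to be nonzero, and clear them using even powers. The cited result applies to the resulting $\mathrm{poly}(\mathsf s)$ sign conditions. ∎

### Proof of Theorem 4.3

We first show that $\|\Theta\|_F$ may be restricted to a tame bound. Fix $(P,\Theta)\in\mathcal F$. Replacing $\Theta$ by $0$ if that is better, we may assume that the prediction and ridge terms sum to at most $\|Y\|_F^2$. If $\nu>0$, this already bounds $\Theta$.

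Let $\nu=0$. The orthogonal projection $\Theta_0=[A_0;\Gamma_0]$ of $\Theta$ onto $\operatorname{range}\Sigma$ gives the same predictions. These have norm at most $2\|Y\|_F$, so $\|\Theta_0\|_F$ has a tame bound.

Write a singular value decomposition $A=\sum_j\sigma_ju_jv_j^T$, with $(v_j)$ an orthonormal basis of $\mathbb R^\kappa$. For $h>0$, put $D=\sum_j\min(1,h/\sigma_j)v_jv_j^T$, where $h/0=\infty$. The matrix $\Theta_0+(\Theta-\Theta_0)D$ again gives the same predictions. Its top block is

$$A'=AD+A_0(I-D)=(I+\Delta)AD,\qquad\Delta=h^{-1}A_0(I-D)\sum_{\sigma_j>h}v_ju_j^T.$$

Here $\|A'\|\le h+\|A_0\|$ and $\|\Delta\|\le\|A_0\|/h$. For $h>\|A_0\|$, the projection $P'$ onto $(I+\Delta)\operatorname{range}P$ has rank $r$ and fixes $A'$. It satisfies

$$\sqrt{E(P')}\le\|X-(I+\Delta)PX\|_F\le\sqrt{E(P)}+\|\Delta\|\,\|X\|_F.$$

For a large tame $h$, both $E$ and $\xi E$ increase by at most $\varepsilon/4$. Refitting $\Gamma$ by minimum-norm least squares bounds it as well and does not increase the loss.

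We may therefore restrict profiles to a box of tame size. Let $\mathcal D_z$ be the part of this box where $E\le e+\varepsilon/4$ and the right side of (2) is at most $z$. If $\mathfrak m\le_{\varepsilon'}d\in\mathcal D_z$, then

$$\mathcal L\le z+(\kappa+2\sqrt\kappa+\xi+\nu)\varepsilon'.$$

Choose $\varepsilon'$ so that the last term is at most $\varepsilon/4$. Bisect on $z$ using Theorem 4.2, keeping a lower endpoint known to be infeasible and an upper endpoint at which a point was returned. After $\mathrm{poly}(\mathsf s)$ calls, the endpoints differ by at most $\varepsilon/4$. The last returned point has the required properties. ∎

## Appendix C. Proof of Theorem 4.4

Let $M=\begin{bmatrix}S&b\\b^T&g\end{bmatrix}$ and $J=\mathrm{diag}(I,1-t)$. Then $\varphi(z)$ is the Schur complement of $S-zI$ in $M-zJ$. The admissible values of $g$ form a half-line $(g_0,\infty)$, with $g_0=-\infty$ if $t<1$ and $g_0=0$ if $t=1$.

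**The roots.** For admissible $g$, the function $\varphi$ crosses from positive to negative below $\lambda_1$ and in each interval $(\lambda_j,\lambda_{j+1})$. It has a further root above $\lambda_p$ if $t<1$, and a second root below $\lambda_1$ if $t>1$. These roots exhaust the degree of $\det(M-zJ)$, which is $p+1$ for $t\ne1$ and $p$ for $t=1$. So all roots are simple, the $z_j$ depend continuously on $g$, and $\omega_j>0$.

**Lower bound.** Let $(P,a)\in\mathcal F$ with $\|a\|^2=t$, and form $Q$ as in (3). Then $Q^TJQ=I$ and

$$\mathcal L(P,a)=\|Y\|^2+\nu t+\operatorname{tr}(Q^TMQ)-g. \tag{12}$$

Let $\mu_0\le\dots\le\mu_{p-r}$ be the eigenvalues of $Q^TMQ$. For $z$ slightly below $z_j$, we have $\varphi(z)>0$, and $S-zI$ has $j$ negative eigenvalues. Thus $M-zJ$ has exactly $j$ negative eigenvalues.

If $\mu_j<z_j$, we could choose such a $z$ above $\mu_j$. Then $Q^T(M-zJ)Q$ would have at least $j+1$ negative eigenvalues, which is impossible. So $\mu_j\ge z_j$ for every $j$, and (12) gives the lower bound in (9).

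**Attainment.** Recall that

$$\omega_j^{-1}=1-t+\sum_i\frac{b_i^2}{(\lambda_i-z_j)^2}.$$

As $g\to\infty$, each $z_j$ tends to $\lambda_{j+1}$, so $\sum_{j\le p-r}\omega_j\to0$. As $g\downarrow g_0$, there are three cases:

- If $t<1$, then $z_0\to-\infty$ and $\omega_0\to1/(1-t)>1$.
- If $t=1$, then $z_0\to-\infty$ and $\omega_0\to\infty$.
- If $t>1$, the two roots below $\lambda_1$ merge and $\omega_0\to\infty$.

By continuity, $\sum_{j\le p-r}\omega_j=1$ for some admissible $g$.

Fix any such $g$. The vectors $\sqrt{\omega_j}\,[-(S-z_jI)^{-1}b;\,1]$, for $0\le j\le p-r$, are $J$-orthonormal eigenvectors of the pencil. The matrix with these columns has a last row of norm one. Multiply it on the right by an orthogonal matrix that makes this row $(0,\dots,0,1)$. The result is

$$Q=\begin{bmatrix}W_\perp&-a\\0&1\end{bmatrix},$$

with $a$ as in Algorithm 2. The identity $Q^TJQ=I$ says that $W_\perp^TW_\perp=I$, $W_\perp^Ta=0$ and $\|a\|^2=t$. Thus $(I-W_\perp W_\perp^T,a)$ is feasible. Since $\operatorname{tr}Q^TMQ=\sum_{j\le p-r}z_j$, it attains the lower bound. Step 2 chooses the best projection for this $a$, so it attains the bound too.

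**The grid.** Let $(P^*,a^*)$ be a global optimum, and put $m=a^{*T}(S+\nu I)a^*$. Optimality under scaling gives $m=b^Ta^*$. The prediction and ridge terms then sum to $\|Y\|^2-m$, so $m\le\|Y\|^2$. Also

$$\mathcal L(P^*,sa^*)=\mathcal L(P^*,a^*)+(s-1)^2m.$$

If $m\le\varepsilon\|Y\|^2$, the PCA candidate suffices. Otherwise $\|a^*\|^2$ lies in the interval covered by the grid. Then $s^2\|a^*\|^2$ is a grid point for some $s$ with $|s-1|\le\sqrt\varepsilon$, which proves the claim. ∎

## Appendix D. Proof of Theorem 4.5

Let $Z=\mathbb E\,\phi y^T$, and define $\psi(C)=\mathbb E\log(1+\sum_je^{a_j})$ for $a\sim N(0,C)$. In terms of the population profile,

$$\mathcal R=\psi(C)-\operatorname{tr}U+\xi E+\nu R.$$

The Hessian of $\log(1+\sum_je^{a_j})$ lies between $0$ and $I$. Adding independent Gaussian noise and applying Jensen's inequality and Taylor's theorem gives

$$C\preceq C'+\Delta,\ \ \Delta\succeq0\quad\Longrightarrow\quad\psi(C)\le\psi(C')+\tfrac12\operatorname{tr}\Delta. \tag{13}$$

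**Concentration.** With probability at least $1-\zeta$, the sample averages satisfy

$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma,\qquad\|\Sigma^{-1/2}(\hat Z-Z)\|_F\le\varepsilon. \tag{14}$$

The first bound is Gaussian covariance concentration [18, Theorem 4.6.1]. For the second, fix $D$ with $\|D\|_F=1$. Then $|\langle D,\Sigma^{-1/2}\phi y^T\rangle|\le\|D^T\Sigma^{-1/2}\phi\|$, and the right side has subgaussian norm $O(1)$. Apply Hoeffding's inequality on a $1/2$-net of size at most $5^{\kappa(p+q)}$. We use these bounds with $\varepsilon/2$, and then round the moments finely enough that (14) still holds.

Write hats for empirical profiles. By (14), $\hat E$ and $\hat C$ are within factors $1\pm\varepsilon$ of $E$ and $C$. Also $|\operatorname{tr}(\hat U-U)|\le\varepsilon\sqrt{\operatorname{tr}C}$.

**The estimator.** Let $\mathcal G$ consist of the positive semidefinite matrices with entries in $(\varepsilon/\kappa^2)\mathbb Z$ and trace at most $3V$. It has $(\kappa V/\varepsilon)^{O(\kappa^2)}$ elements. Every $C\succeq0$ with trace at most $2V$ has a $C_0\in\mathcal G$ with

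$$C\preceq C_0\preceq C+(2\varepsilon/\kappa)I.$$

To obtain it, round the entries of $C$ and add $(\varepsilon/\kappa)I$.

For each $C_0\in\mathcal G$, use Theorem 4.2 and bisection to find a point of $\mathcal F$ with two properties:

- $\hat C\preceq C_0+(\varepsilon/\kappa)I$;
- $\xi\hat E+\nu R-\operatorname{tr}\hat U$ exceeds its minimum under $\hat C\preceq C_0$ by at most $\varepsilon$.

A box of tame size contains the relevant profiles, because $\hat\Sigma\succ0$. Give this point the score $\psi(C_0)+\xi\hat E+\nu R-\operatorname{tr}\hat U$. Quadrature evaluates $\psi(C_0)$ to accuracy $\varepsilon$ in time $(\kappa V/\varepsilon)^{O(\kappa)}$. Return the point with the least score, and call that score $z$.

**Its risk.** The output satisfies $C\preceq(1+2\varepsilon)(C_0+(\varepsilon/\kappa)I)$, so $\operatorname{tr}C=O(V)$. The logistic loss is nonnegative, so (13) and (14) give

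$$(1-\varepsilon)\mathcal R(P,\Theta)\le\psi(C)-\operatorname{tr}U+\nu R+(1-\varepsilon)\xi E\le z+O(\varepsilon V).$$

Any comparator $(P',\Theta')$ with $\operatorname{tr}C'\le V$ has $\operatorname{tr}\hat C'\le2V$. Using the grid point just above $\hat C'$, the same estimates give

$$z\le(1+\varepsilon)\mathcal R(P',\Theta')+O(\varepsilon V).$$

Since $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, the theorem follows. ∎

## Appendix E. Proof of Theorem 4.6

We reduce from Max-Bisection, Partition and Clique. These are NP-hard [2], the first by adding isolated vertices to a Max-Cut instance. Symbols are local to each subsection.

We use repeatedly that a positive rational $u/v=uv/v^2$ is a sum of $O(\log(2uv))$ rational squares. Such a representation can be read off the binary expansion of $uv$.

### E.1. Many responses

Take a graph with edge set $\mathcal E$ on an even number $p$ of vertices, and let $r=p/2$. Put $X=\mathrm{diag}(10p^3+i)_{i\le p}$ and $S=X^2=\mathrm{diag}(\lambda_i)$. Let $D_{ij}=|\lambda_i-\lambda_j|$ on edges and $D_{ij}=0$ elsewhere. Below, $O(\cdot)$ hides factors polynomial in $p$, and $\delta>0$ is a sufficiently small inverse polynomial.

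The matrix $(\lambda_p+1)I-S+\delta D$ is a positive diagonal matrix plus $\sum_{ij\in\mathcal E}\delta D_{ij}(e_i+e_j)(e_i+e_j)^T$. It therefore equals $Y^TY$ for a rational $Y$ of polynomial size.

Given $P$, let $Q$ be the orthogonal projection onto $X\operatorname{range}P$. This is a bijection on rank-$r$ orthogonal projections. The least prediction error is $\operatorname{tr}((I-Q)Y^TY)$.

Write $S$ in blocks with respect to $Q$. If $O$ is an orthonormal basis of $\operatorname{range}Q$, then $X^{-1}O$ spans $\operatorname{range}P$. Hence

$$\operatorname{tr}SP=\operatorname{tr}(O^TS^{-1}O)^{-1}=\operatorname{tr}(S_{11}-S_{12}S_{22}^{-1}S_{21}).$$

Up to a known constant, the objective is thus

$$F(Q)=\operatorname{tr}(S_{12}S_{22}^{-1}S_{21})-\delta\operatorname{tr}DQ.$$

Put $u_{ij}=|\lambda_i-\lambda_j|Q_{ij}$ for $i<j$. Since $\|S_{12}\|_F^2=\frac12\|SQ-QS\|_F^2=\|u\|^2$,

$$\frac{\|u\|^2}{\lambda_p}\le F(Q)+2\delta\sum_{ij\in\mathcal E}u_{ij}\le\frac{\|u\|^2}{\lambda_1}. \tag{15}$$

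Let $b^*$ be the maximum number of edges crossing a bisection, attained by $(\mathcal I,\mathcal I^c)$. Take $Q$ to project onto the graph of the map $\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I^c}$ with entries $\delta\lambda_1/D_{ij}$ on crossing edges and zero elsewhere. Then $u_{ij}=\delta\lambda_1+O(\delta^2)$ on crossing edges, and $u_{ij}=O(\delta^2)$ otherwise. By (15),

$$\min F\le-\delta^2\lambda_1b^*+O(\delta^3).$$

Conversely, coordinate projections have $F=0$, so a minimizer has $F\le0$. By (15), its off-diagonal entries are $O(\delta)$. Then $Q_{ii}(1-Q_{ii})=\sum_{j\ne i}Q_{ij}^2=O(\delta^2)$. So the diagonal of $Q$ is within $O(\delta^2)$ of the indicator of a set of size $r$.

For $i\ne j$ on the same side of this bisection, the identity

$$Q_{ij}(1-Q_{ii}-Q_{jj})=\sum_{l\ne i,j}Q_{il}Q_{lj}$$

gives $Q_{ij}=O(\delta^2)$. Completing the square on the crossing edges in (15) yields

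$$\min F\ge-\delta^2\lambda_pb^*-O(\delta^3).$$

Since $(\lambda_p/\lambda_1-1)b^*<1/10$, the number $-\min F/(\delta^2\lambda_1)$ is within $1/4$ of $b^*$. An inverse-polynomial approximation therefore determines $b^*$. ∎

### E.2. Many auxiliary covariates

Let $c_1,\dots,c_m$ be positive integers, with $m\ge2$. Partition asks whether $\sum_k\pm c_k=0$ for some choice of signs.

**A concave function with a known maximizer.** Put $K=2m$ and $s_i=2i$ for $1\le i\le K$. For a probability vector $w\in\mathbb R^K$, interlacing gives

$$Q_w(t):=\sum_iw_i\prod_{l\ne i}(t^2+s_l^2)=\prod_{j=1}^{K-1}(t^2+\mu_j^2),\qquad s_j\le\mu_j\le s_{j+1}.$$

Let $h(w)=\sum_j\mu_j$. Lagrange interpolation gives a positive rational probability vector $w^*$ with $\mu_j=2j+1$ for all $j$. Put $R_w=Q_w/Q_{w^*}$. By partial fractions,

$$\frac1\pi\int_0^\infty(R_w-1)\,dt=\gamma^Tw$$

for a rational vector $\gamma$ computable in polynomial time. Clearly $\gamma^Tw^*=0$.

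We use the identity $\int_0^\infty\log\frac{t^2+a^2}{t^2+b^2}\,dt=\pi(a-b)$ for $a,b>0$. Whenever $\gamma^Tw=0$, it gives

$$h(w^*)-h(w)=\frac1\pi\int_0^\infty(R_w-1-\log R_w)\,dt\ge2^{-\mathrm{poly}(m)}\|w-w^*\|^2. \tag{16}$$

For the last inequality, use $R-1-\log R\ge(R-1)^2/(2\max(1,R)^2)$ and restrict the integral to $[0,1]$. There $Q_w$ and $Q_{w^*}$ are at most $2^{\mathrm{poly}(m)}$. The polynomials $Q_{e_i}$ are linearly independent, so their Gram matrix on $[0,1]$ is a positive definite rational matrix of polynomial length. Its least eigenvalue is at least $2^{-\mathrm{poly}(m)}$.

**Splitting the maximizer.** We write $w^*=\sum_{k=1}^{m'}\omega_k$, with linearly independent rational vectors $\omega_k\ge0$ satisfying $\gamma^T\omega_k=0$.

First remove, one at a time, the coordinates with $\gamma_i=0$. Then repeatedly choose two remaining coordinates with $\gamma_i>0>\gamma_j$, and subtract the largest possible multiple of $e_i/|\gamma_i|+e_j/|\gamma_j|$. Each step exhausts a coordinate, which gives linear independence. The multiples arise by subtraction from the numbers $w_i^*|\gamma_i|$, so their lengths stay polynomial. Each $\omega_k$ has support of size at most two, so $m'\ge m$.

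**The reconstruction term.** Write each positive entry $\omega_{k,i}$ as a sum of rational squares, and allocate one coordinate to each square. Let $D$ be the $d\times d$ diagonal matrix with entry $s_i$ at these coordinates. Let $v_k$ hold the corresponding square roots on the coordinates belonging to $k$, and zero elsewhere. Define

$$S=(2K+1)I+\mathrm{diag}(D,-D),\qquad p=2d,\qquad r=d,$$

$$\mathcal A=\Big\{[v;v]:\ v=\sum_{k\le m'}x_kv_k,\ \ x_1=1,\ \ \sum_{k\le m}c_kx_k=0\Big\}.$$

For $a\ne0$, let $e(a)=\min\{E(P):Pa=a\}$. This is the sum of the $d$ smallest eigenvalues of the compression of $S$ to $a^\perp$.

For $a\in\mathcal A$, let $w$ be the probability vector proportional to $\sum_kx_k^2\omega_k$. Then $\gamma^Tw=0$. The compression of $\mathrm{diag}(D,-D)$ to $a^\perp$ has characteristic polynomial

$$z\,\det(z^2I-D^2)\sum_i\frac{w_i}{z^2-s_i^2}.$$

Its roots are $0$, the numbers $\pm\mu_j$, and the numbers $\pm s_i$ with multiplicity one less than in $D$. Hence

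$$e(a)=e^*+h(w^*)-h(w)$$

for a known positive integer $e^*$.

If a partition exists, a sign vector $x$ with $x_1=1$ gives $w=w^*$, and so $e(a)=e^*$.

Suppose that no partition exists. By linear independence of the $\omega_k$ and the normalization $x_1=1$, a sufficiently small tame bound on $\|w-w^*\|$ would force $|x_k-\operatorname{sign}x_k|<1/\sum_lc_l$ for all $k$. The signs would then form a partition. So (16) gives a tame $g$ with $e(a)\ge e^*+g$ on $\mathcal A$.

By rotating $P$, one sees that $e(a)$ is $2\operatorname{tr}S$-Lipschitz in $a/\|a\|$. Also $\|a\|\ge\|v_1\|$ on $\mathcal A$. Thus there is a tame $\delta$ such that $e(a)\ge e^*+g/2$ within distance $\delta$ of $\mathcal A$.

**The SDL instance.** Choose $X$ with $XX^T=S$ by repeating coordinate vectors. Write $\mathcal A=a_0+\operatorname{range}L_0$ with $a_0$ and $L_0$ rational. Set

$$Y=a_0^TX,\qquad X'=L_0^TX,\qquad\xi=\delta^2/(e^*+g).$$

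After minimizing over $\Gamma$, the prediction error vanishes on $\mathcal A$. Since $S\succeq I$, it is at least $\operatorname{dist}(a,\mathcal A)^2$ everywhere. The optimum is therefore at most $\xi e^*$ if a partition exists, and at least $\xi(e^*+g/2)$ otherwise. This gap has polynomial bit length. ∎

### E.3. Logistic loss

Take a graph with edge set $\mathcal E$ on $d\ge4$ vertices, with clique number $\omega$. Again $O(\cdot)$ hides polynomial factors, and $\delta>0$ is a sufficiently small inverse polynomial.

**The data.** Take $m$ sign vectors in $\{\pm1\}^d$ whose coordinates, under the uniform distribution, are unbiased and four-wise independent. The standard polynomial construction (cf. [12]) achieves $d^4\le m\le16d^4$: evaluate each polynomial of degree at most three over $\mathbb F_{2^{\lceil\log_2d\rceil}}$ at $d$ points, and keep one bit of each value.

Add the vectors $e_i+e_j$ and $e_i-e_j$ for each edge, and $2(m-\deg i)$ copies of each $e_i$. Call the resulting list $(z_k)$, and put $\sigma=6m$. The sign vectors contribute $m(3\|v\|^4-2\sum_iv_i^4)$ to $\sum_k(z_k^Tv)^4$. Adding the other contributions gives

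$$2\sum_kz_kz_k^T=\sigma I,\qquad Q(v):=2\sum_k(z_k^Tv)^4=\sigma\|v\|^4+24\sum_{ij\in\mathcal E}v_i^2v_j^2.$$

The Motzkin–Straus theorem [13] states that the maximum of $\sum_{ij\in\mathcal E}w_iw_j$ over probability vectors is $(1-1/\omega)/2$. So the maximum of $Q$ on the unit sphere is

$$q^*=\sigma+12(1-1/\omega)\ge800.$$

Fix any polynomially bounded $\nu\ge0$, and put $\xi=\nu+\sigma/8$. In $\mathbb R^{1+d}$, use these labeled points:

- each $[0;z_k]$, once with each label;
- the point $4\xi\delta e_0$, with label $1$;
- further multiples of $e_0$, each once with each label, which bring the sum of squared zeroth coordinates to $\sigma-\delta^2$.

We can make every squared zeroth coordinate at most $1/\sigma$, by splitting the required sum into $\sigma^2$ equal parts before writing it as a sum of squares. The sum $q_0$ of the fourth powers of these coordinates is then at most $1$. By construction,

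$$S=\sigma I-\delta^2e_0e_0^T.$$

**The optimal value.** We have $\ell(y,t)=\log2-(y-\frac12)t+h(t)$, where

$$h(t)=\log\cosh(t/2)=t^2/8-t^4/192+O(t^6).$$

Write $P=uu^T$ and $a=\rho u$, where $\rho\ge0$ and $u=[u_0;u']$ is a unit vector. After subtracting the known constant $n\log2+\xi(\operatorname{tr}S-\sigma)$, the objective is

$$F=-2\xi\delta\rho u_0+\nu\rho^2+\xi\delta^2u_0^2+\sum_ih(\rho\,x_i^Tu).$$

Since $h(t)\ge t^2/16$ for $|t|\le1$, the last sum is at least $\rho^2$ when $\rho\le1/d$. By convexity it is at least $\rho\min(\rho,1/d)$ for all $\rho$. The value $F=0$ is attainable, so we need only consider points with $F\le0$. These satisfy $\rho\le2\xi\delta$, and on this range

$$F=\xi(\rho-\delta u_0)^2-\frac{24\delta^2\rho^2u_0^2+\rho^4\big(q_0u_0^4+Q(u')\big)}{192}+O(\delta^6).$$

Thus $F\le0$ forces $\rho=\delta u_0+O(\delta^2)$. Conversely, $\rho=\delta u_0$ is feasible whenever $u_0\ge0$. Putting $w=u_0^2$ and maximizing over the direction of $u'$, we obtain

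$$\min F=-\frac{\delta^4}{192}\Phi(q^*)+O(\delta^5),\qquad\Phi(z)=\max_{0\le w\le1}\big[24w^2+q_0w^4+zw^2(1-w)^2\big].$$

For $z\ge800$, a maximizer satisfies $zw^2(1-w)^2\ge z/16-25\ge z/32$. Hence $\Phi(z')-\Phi(z)\ge(z'-z)/32$ for $z'\ge z$. The values of $q^*$ for distinct clique numbers differ by at least $12/d^2$. An inverse-polynomial approximation of the optimum therefore determines $\omega$.

**The condition number.** The lifted objective of [7] is

$$\sum_i\ell(y_i,a^Tx_i)+\xi\|X-B\|_F^2+\nu\|a\|^2.$$

Its Hessian in $(a,B)$ lies everywhere between $2\nu I$ and $(2\nu+\sigma/4)I=2\xi I$. Taking $\nu=\lceil\sigma/(8\eta)\rceil$ gives $L/\mu\le1+\eta$. Taking $\nu=0$ gives the unregularized case. ∎
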